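\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts, amssymb, amsmath}
\usepackage[a4paper, margin=2cm]{geometry}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}

\begin{document}

\title{A short proof of the convergence rate estimate\\
for max-compound Cox processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small

{\bf Abstract:} Korolev, Sokolov and Gorshenin estimated the difference
between the distribution function of a normalized max-compound Cox process
and a power mixture of an extreme value distribution function $H_\tau$, at
every point where $H_\tau$ is positive. We give a short proof of their
estimate, with the same constants and no additional assumptions. It uses the
time of the first exceedance and one application of Taylor's formula.

}

\section{Introduction}

This paper concerns the maximum of independent identically distributed
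(i.i.d.) observations whose number is the value of an independent doubly
stochastic Poisson (Cox) process. Limit theorems for maxima in samples of
random size date from the 1960s, see \cite{BN} and the book \cite{Galambos}.
A nonuniform estimate of their accuracy can be found in \cite{Aksomaitis}.
For sample sizes generated by Cox processes, Korolev, Sokolov and Gorshenin
\cite{KSG1, KSG2} found conditions for convergence to power mixtures of the
extreme value laws.

The rate of this convergence was studied by the same authors in \cite{KSG3}.
Their main result is a general three-term estimate \cite[Theorem 8]{KSG3},
restated below as Theorem 3. Their proof is the only one known to us. It
represents the distribution of the maximum as a Laplace--Stieltjes transform
and divides the error into three integrals. The first is integrated by parts,
the second is expanded in a series whose tail is majorized by a geometric
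series, and the third is bounded by a tail probability.

We work instead with the time $T$ at which an observation first reaches the
given level. The maximum is below this level exactly when the normalized
leading process is below $T$, and $T$ is exponentially distributed. The
integral in the estimate is then just the mean distance between two
distribution functions at the point $T$. So the transform of the leading
process and the integration by parts are not needed. The infinite series is
replaced by a single Lagrange remainder, which gives exactly the published
constant. We keep two features of the original proof, which was already
elementary: the intermediate quantity $\E e^{-z\Lambda}$ (in the notation of
Section 3) and the cut-off that appears in the statement itself.

The tools are classical. Reading a Laplace transform as the probability that
an independent exponential time has not yet occurred is van Dantzig's method
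of collective marks \cite{Dantzig, Runnenburg}. Describing the first point of
a Cox process by an exponential threshold is standard, see, e.g.,
\cite{Lando}. For mixed Poisson maxima, an auxiliary exponential variable is
used in \cite{Buhai} to represent and couple the limit laws.

Section 2 gives direct proofs of the other two estimates stated as new
theorems in \cite{KSG3}, which concern Poisson and binomial sample sizes.
Section 3 contains the proof of the main estimate. It does not depend on
Section 2.

Throughout, $X_1,X_2,\ldots$ are i.i.d. random variables with
$F(y)=\Pb(X_1<y)$, and the maximum of an empty sample is $-\infty$. By
$N_1(t)$, $t\ge0$, we denote a right-continuous Poisson process with unit
intensity. The leading process $\Lambda(t)$, $t\ge0$, starts at zero and has
finite, nondecreasing, right-continuous paths.

\smallskip

{\sc Definition 1.} Let $N_1$, $\Lambda(\cdot)$ and the sequence $(X_k)$ be
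mutually independent. Then $N(t)=N_1(\Lambda(t))$ is a {\it Cox process}, and
$$
M(t)=\max_{1\le k\le N(t)}X_k,\qquad t\ge0,
$$
is a {\it max-compound Cox process}.

\smallskip

If $(X_k)$ is only assumed independent of $N$, the law of $M(t)$ is the same,
so nothing is lost by this definition. The formula of total probability gives,
for $\lambda\ge0$ and $y\in\mathbb R$,
$$
\Pb\Big(\max_{1\le k\le N_1(\lambda)}X_k<y\Big)
=\sum_{n=0}^{\infty}e^{-\lambda}\frac{\lambda^n}{n!}F^n(y)
=e^{-\lambda(1-F(y))}.\eqno(1)
$$

Finally, $H_\tau$ is the extreme value distribution function, equal to
$\exp\{-(1+\tau x)^{-1/\tau}\}$ for $1+\tau x>0$, with
$H_0(x)=\exp\{-e^{-x}\}$. The proofs use only that $0<H_\tau(x)\le1$ at the
point considered. In particular, $F$ need not belong to a domain of
max-attraction.

\section{Estimates of the rate of convergence for Poisson and binomial sample
sizes}

In \cite{KSG3} the binomial case is deduced from an estimate of Galambos
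\cite[Theorem 2.10.1]{Galambos}. The Poisson case is then obtained from the
binomial one by the Barbour--Hall inequality and a passage to the limit. If
the cases are taken in the opposite order, neither of these results is needed.

Let $a\in\mathbb R$, $b>0$, $\lambda\ge0$, $s\in[0,1)$ and $H_\tau(x)>0$.
Denote
$$
\zeta=\lambda\big(1-F(a+bx)\big),\qquad \rho=\zeta+\log H_\tau(x),\qquad
r_2=|\rho|+\frac{\rho^2}{2(1-s)}.
$$

\smallskip

{\sc Theorem 1} \cite[Theorem 7]{KSG3}. {\it If $H_\tau(x)>0$ and
$|\rho|\le3s$, then}
$$
\Big|\Pb\Big(\max_{1\le k\le N_1(\lambda)}X_k<a+bx\Big)-H_\tau(x)\Big|
\le H_\tau(x)\,r_2.
$$

\smallskip

{\sc Proof}. By (1), the probability equals $e^{-\zeta}=H_\tau(x)e^{-\rho}$.
Since $k!\ge2\cdot3^{k-2}$ for $k\ge2$, we have
$|e^{-\rho}-1|\le|\rho|+\frac12\rho^2(1+s+s^2+\cdots)=r_2$. \hfill$\square$

\smallskip

{\sc Theorem 2.} {\it Let $\nu$ be independent of $(X_k)$ and have the
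binomial distribution with parameters $n\ge1$ and $p\in[0,1]$. Put
$\lambda=np$ and $r_1=\zeta^2/n$. If $H_\tau(x)>0$ and $|\rho|\le3s$, then}
$$
\Big|\Pb\Big(\max_{1\le k\le\nu}X_k<a+bx\Big)-H_\tau(x)\Big|
\le H_\tau(x)\,[r_1+r_2+r_1r_2].
$$

\smallskip

{\sc Proof}. By the binomial formula, the probability equals $(1-w)^n$, where
$w=\zeta/n\in[0,1]$. As in \cite[\S12.2]{WW}, the inequalities
$1\pm w\le e^{\pm w}$ and Bernoulli's inequality give
$$
1\ge e^{\zeta}(1-w)^n\ge(1-w^2)^n\ge1-r_1.
$$
Hence $|(1-w)^n-e^{-\zeta}|\le r_1e^{-\zeta}$. It remains to use the bounds
$|e^{-\zeta}-H_\tau(x)|\le H_\tau(x)r_2$ and
$e^{-\zeta}\le H_\tau(x)(1+r_2)$ supplied by Theorem 1. \hfill$\square$

\smallskip

Theorem 2 contains \cite[Theorem 6]{KSG3}, where $r_1$ is replaced by a
quantity that is at least $2\zeta^2/n$.

\section{The general estimate of the rate of convergence for max-compound Cox
processes}

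Let $\Lambda$ be any nonnegative finite random variable. In limit theorems it
is the weak limit of $\Lambda(t)/d(t)$, but this is not assumed here. For
$a(t)\in\mathbb R$, $b(t)>0$, $d(t)>0$ and $H_\tau(x)>0$ put
$$
z_t(x)=d(t)\big[1-F\big(a(t)+b(t)x\big)\big],\qquad
r_t(x)=z_t(x)+\log H_\tau(x).
$$
The quantity to be estimated is
$$
\Delta_t(x)=\Big|\Pb\Big(\frac{M(t)-a(t)}{b(t)}<x\Big)
-\E H_\tau^{\Lambda}(x)\Big|,
$$
and the contribution of the leading process is measured by
$$
D_t(x)=z_t(x)\int_0^\infty\big|\Pb\big(\Lambda(t)<\lambda d(t)\big)
-\Pb(\Lambda<\lambda)\big|\,e^{-\lambda z_t(x)}\,d\lambda.
$$

\smallskip

{\sc Theorem 3} \cite[Theorem 8]{KSG3}. {\it Suppose that $b(t)>0$, $d(t)>0$
and $H_\tau(x)>0$. Then for every $q\in(0,1)$ and every integer $m\ge1$
$$
\Delta_t(x)\le
\sum_{k=1}^{m}B_{k,m}(q)\,\E\big[|r_t(x)|^k\Lambda^kH_\tau^{\Lambda}(x)\big]
+\Pb\big(|r_t(x)|\Lambda>q\big)+D_t(x),\eqno(2)
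$$
where $B_{k,m}(q)=1/k!$ for $k<m$ and}
$$
B_{m,m}(q)=\frac{1+m(1-q)}{(m+1)!\,(1-q)}
=\frac1{m!}+\frac1{(m+1)!}\cdot\frac q{1-q}.
$$

\smallskip

{\sc Proof}. Write $z$, $r$, $H$ for $z_t(x)$, $r_t(x)$, $H_\tau(x)$. Let
$T\in[0,\infty]$ be the first $\lambda$ for which
$\max_{k\le N_1(\lambda d(t))}X_k\ge a(t)+b(t)x$. Then the event in the
definition of $\Delta_t(x)$ is $\{\Lambda(t)<Td(t)\}$, and
$\Pb(T>\lambda)=e^{-\lambda z}$ by (1). The time $T$ is independent of
$\Lambda(t)$. Since only the law of $\Lambda$ matters, we take $\Lambda$
independent of $T$ as well. Conditioning on $T$ gives
$$
\big|\Pb\big(\Lambda(t)<Td(t)\big)-\Pb(\Lambda<T)\big|\le D_t(x)\eqno(3)
$$
(if $z=0$, then $T=\infty$ a.s. and both sides vanish). Conditioning on
$\Lambda$ gives $\Pb(\Lambda<T)=\E e^{-z\Lambda}$. Hence
$$
\Delta_t(x)\le\E\big|e^{-z\Lambda}-H^\Lambda\big|+D_t(x).\eqno(4)
$$
Put $U=|r|\Lambda$. If $U>q$, we use $|e^{-z\Lambda}-H^\Lambda|\le1$. If
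$U\le q$, then $Ue^U\le q/(1-q)$, and Taylor's formula with the Lagrange
remainder gives
$$
\big|e^{-z\Lambda}-H^\Lambda\big|=H^\Lambda\big|e^{-r\Lambda}-1\big|
\le H^\Lambda\bigg(\sum_{k=1}^m\frac{U^k}{k!}+\frac{U^{m+1}e^U}{(m+1)!}\bigg)
\le H^\Lambda\sum_{k=1}^mB_{k,m}(q)U^k.\eqno(5)
$$
Substituting these two bounds in (4), we obtain (2). \hfill$\square$

\smallskip

{\sc Remark 1.} Both steps of the proof are special cases of the theorem. For
$r=0$, estimate (2) is exactly (3). For $\Lambda(t)=d(t)=t$, $\Lambda=1$ and
$|r|\le q$, it is exactly the inequality between the two ends of (5).

\smallskip

Inequality (4) also yields a bound without the parameters $q$ and $m$.

\smallskip

{\sc Corollary 1.} {\it Under the assumptions of Theorem $3$, put
$\mu=\min\{z_t(x),-\log H_\tau(x)\}$. Then
$$
\Delta_t(x)\le\E\big[|r_t(x)|\Lambda e^{-\mu\Lambda}\big]+D_t(x).\eqno(6)
$$
The expectation in $(6)$ is at most $|r_t(x)|\,\E\Lambda$ if
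$\E\Lambda<\infty$, and at most $|r_t(x)|/(e\mu)$ if $\mu>0$.}

\smallskip

{\sc Proof}. In (4), apply the mean value theorem to
$v\mapsto e^{-v\Lambda}$ between the points $z$ and $-\log H$. Then use
$e^{-\mu\Lambda}\le1$ or $\mu\Lambda e^{-\mu\Lambda}\le1/e$. \hfill$\square$

\smallskip

Thus the factor $2+\sqrt2$ in \cite[Corollary 5]{KSG3} can be replaced by $1$.
However, $e^{-\mu\Lambda}$ in (6) cannot in general be replaced by
$H_\tau^\Lambda(x)$, as the following example shows.

\smallskip

{\sc Example 1.} Let $F$ be the standard exponential distribution function,
$\tau=0$, $\Lambda(t)=d(t)=t>0$, $\Lambda=1$, $a(t)=\log(t+1)$ and $b(t)=1$.
For $x\ge0$ we have $r_t(x)=-e^{-x}/(t+1)<0$ and $D_t(x)=0$. By (1),
$$
\Delta_t(x)=H_0(x)\big(e^{|r_t(x)|}-1\big)>H_0(x)\,|r_t(x)|.
$$
So the first-order bounds for Poisson sample sizes stated in Corollaries 2 and
3 of the preprint \cite{KSG3} need a restriction. By (6), they hold when
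$r_t(x)\ge0$. The general estimate (2) is not affected.

\end{document}
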